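# Exponential lower bounds on the number of cuts for mixed-integer quadratic bilevel problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bilevel problems with binary linking variables and a convex-quadratic lower level have a single-level reformulation whose only nonlinear constraint is a convex strong-duality inequality. Kleinert, Grimm, and Schmidt replace this constraint by at most one linear cut per leader decision. We show that no other choice of valid cuts avoids an exponential worst case. First, we give instances with $n$ linking variables and identity lower-level Hessian on which closing the optimality gap takes at least $2^n/\sqrt{2n+2}$ valid linear inequalities in the variables of their master problem. Their multi-tree method attains the exact minimum on these instances. Second, we allow the coefficients of a cut to be polynomials of degree $d$ in the linking variables, as in the reformulation-linearization technique. An exact formulation can still require $2^{\Omega(n)}$ cuts for fixed $d$, and $2^{n^{\Omega(1)}}$ cuts for $d\le(\log_2 n)/13$. Here the follower minimizes the square of a single variable and has non-unique solutions. All instances have polynomial size and satisfy the constraint qualification required by the method.

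**Keywords** Bilevel optimization · Outer approximation · Cutting planes · Relaxation complexity

**Mathematics Subject Classification** 90C11 · 90C20 · 90C46 · 90C60

## 1 Introduction

In a bilevel problem, a leader has to anticipate the optimal reaction of a follower [4]. Exact methods usually drop the follower's optimality at first and then restore it by branching or cutting. We ask how many cuts this takes for problems of the form

$$
\begin{aligned}
\min_{x,y}\quad & q_u(x,y)\\
\text{s.t.}\quad & (x,y)\in U,\quad x\in\{0,1\}^n,\\
& y\in\arg\min_{y'}\left\{\tfrac12 y'^\top Gy'+c^\top y' : Cx+Dy'\ge b\right\}.
\end{aligned}\tag{1}
$$

Here $q_u$ is convex-quadratic, $U$ is a polyhedron, and $G$ is symmetric and positive semidefinite.

If $G=0$, one linearizes the products of leader and dual variables, and a single linear inequality then expresses lower-level optimality [20]. Kleinert, Grimm, and Schmidt [12] extend this approach to general $G$. The inequality becomes convex-quadratic, and they treat it by outer approximation in a multi-tree and a single-tree variant. Under a constraint qualification, at most one cut per leader decision is needed. In their experiments, few cuts usually suffice. Since bilevel problems admit further cuts, such as intersection cuts [5] and primal-dual inequalities [13], one may hope that better cuts give a polynomial bound.

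The known worst cases for outer approximation do not rule this out. Fletcher and Leyffer [6] give an example in which every integer point is visited. Hijazi, Bonami, and Ouorou [9] give a ball that requires $2^n$ cuts; see also [15]. These results concern inequalities that are valid for a continuous convex set. The ball contains no integer point, so one cut that uses integrality settles it. Lower bounds for arbitrary inequalities go back to Jeroslow [10], and Kaibel and Weltge [11] develop them for combinatorial problems in their natural variables. We know of no such bound for the strong-duality reformulation. Its dual and product variables are a real obstacle, because they make every linear lower level easy to describe.

We prove two lower bounds, after fixing notation in Sect. 2. In Sect. 3, we show that no family of valid linear cuts in the variables of [12] improves the worst-case count $2^n$ by more than a factor $\sqrt{2n+2}$. Exponentially many cuts are needed even to close a fixed fraction of the gap. In Sect. 4, we also admit all products of up to $d$ linking variables with each other and with one primal or dual variable. For every fixed $d$, exact formulations can still require $2^{\Omega(n)}$ cuts, even if $G$ has rank one. Thus the gap between linear and quadratic followers persists at every fixed level of the reformulation-linearization technique (RLT) [17]. Section 5 lists open questions.

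## 2 The strong-duality reformulation and its cuts

### 2.1 General notation

We write $s=Cx+Dy-b$ for the lower-level slacks. Let $\mathcal M$ be the set of all $(x,y,\lambda)$ with

$$
x\in\{0,1\}^n,\quad (x,y)\in U,\quad s\ge0,\quad \lambda\ge0,\quad Gy+c=D^\top\lambda,\quad \underline\mu\le C^\top\lambda\le\overline\mu .
$$

Together with the variables $w_j=x_j(C^\top\lambda)_j$, this is the feasible set of the initial master problem of [12]. We assume only that the big-$M$ bounds $\underline\mu,\overline\mu$ are correct, i.e., for every $x$ they are met by some optimal multiplier. On $\mathcal M$, the strong-duality inequality reads

$$
\lambda^\top s=y^\top Gy+c^\top y-b^\top\lambda+\sum_j w_j\le0. \tag{2}
$$

The points of $\mathcal M$ that satisfy (2) form the set $\Omega$. Its projection onto $(x,y)$ is the bilevel feasible set.

A *linear cut* is any linear inequality in $(x,y,\lambda,w)$. A *cut of degree $d$* is an inequality $g(x,y,\lambda)\ge0$ that is affine in $(y,\lambda)$ and whose coefficients, including the constant term, are polynomials of degree at most $d$ in $x$. Linear cuts have degree 1. A cut is *valid* if it holds on $\Omega$. We do not restrict the size of its coefficients or the effort spent on finding it.

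The *master value* of a family of valid cuts is the minimum of $q_u$ over the points of $\mathcal M$ that satisfy them. The family is *exact* if $(x,y)$ is bilevel feasible at all these points. For $G=0$, Inequality (2) alone is an exact family.

### 2.2 One cut per leader decision

The outer-approximation cut of [12] at a point $\bar y$ is the linearization of (2). On $\mathcal M$, it can be written as

$$
\lambda^\top s-(y-\bar y)^\top G(y-\bar y)\le0. \tag{3}
$$

**Lemma 1** *Fix $x$ and suppose that the lower level has a strictly complementary primal-dual solution. Let $\bar y$ be any lower-level solution. Then (2) and (3) are equivalent on the points of $\mathcal M$ with this $x$.*

The subproblem for fixed $x$ thus has the same feasible set as its linearization. In particular, it satisfies the Abadie constraint qualification, which is Assumption 1 of [12]. If the lemma applies to every $x$, then $2^n$ linear cuts form an exact family.

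*Proof* Let $(\hat y,\hat\lambda)$ be strictly complementary with slacks $\hat s$. For every primal-dual feasible pair, stationarity gives

$$
(y-\hat y)^\top G(y-\hat y)=(\lambda-\hat\lambda)^\top(s-\hat s)=\lambda^\top s-\lambda^\top\hat s-\hat\lambda^\top s .
$$

For an optimal pair, the right-hand side is nonpositive. Hence $G\bar y=G\hat y$, and $\bar y$ and $\hat y$ yield the same cut. By the identity, this cut reads $\lambda^\top\hat s+\hat\lambda^\top s\le0$. Since $\hat s+\hat\lambda>0$, it forces $\lambda^\top s=0$. The converse is clear. □

## 3 A lower bound for linear cuts

Let $n\ge3$ be odd and put $t(x)=2\sum_i x_i-n$, which is odd for binary $x$. The leader minimizes $n(t-1)^2-y_0$ subject to $y_0\le n$ and $y_{ij}\le5$. The follower solves

$$
\min_y\ \tfrac12\|y\|^2\quad\text{s.t.}\quad y_0\ge t,\quad y_0\ge-t,\quad y_{ij}\ge3+2x_i-2x_j\quad(1\le i<j\le n). \tag{4}
$$

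The variables $y_{ij}$ make the follower's value function separable, so that $w$ carries no information beyond $x$. This resembles the norm-preserving foldings of Ben-Tal and Nemirovski [2].

Let $\lambda^+,\lambda^-,\lambda_{ij}$ be the multipliers in (4). For $|t|\le\eta\le n$, we define the point $z(x,\eta)$ by

$$
y_0=\eta,\qquad \lambda^\pm=\frac{\eta\pm t}{2},\qquad y_{ij}=\lambda_{ij}=3+2x_i-2x_j .
$$

**Lemma 2** *We have $z(x,\eta)\in\mathcal M$ and $\Omega=\{z(x,|t(x)|):x\in\{0,1\}^n\}$. The points of $\Omega$ are strictly complementary. All coordinates of $z(x,\eta)$, including $w$, are affine functions of $(x,\eta)$.*

*Proof* Stationarity reads $y_0=\lambda^++\lambda^-$ and $y_{ij}=\lambda_{ij}$, so $z(x,\eta)$ is primal-dual feasible. Its duality gap is $\eta^2-t^2$. Since $t\ne0$ and $\lambda_{ij}\ge1$, the choice $\eta=|t|$ gives the unique primal-dual solution, and it is strictly complementary. Moreover,

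$$
(C^\top\lambda)_i=-2\Big(t+\sum_{j>i}\lambda_{ij}-\sum_{j<i}\lambda_{ji}\Big)=-2(2nx_i+2n+3-6i).
$$

This does not depend on $\eta$, so the big-$M$ bounds hold. Finally, $x_i^2=x_i$ gives $w_i=-2(4n+3-6i)x_i$. □

We now use the hiding-set argument of [11] together with Kleitman's theorem [14]. The latter states that a subset of $\{0,1\}^n$ with Hamming diameter at most $2k<n$ has at most $\sum_{j\le k}\binom nj$ elements.

**Theorem 1** *The instance above satisfies Assumption 1 of [12]. Its optimal value is $-1$, and its initial master value is $-n$.*

*(i) For every integer $0\le k\le(n-3)/2$, a family of valid linear cuts with master value greater than $-2k-2$ has at least*

$$
\binom{n}{(n+1)/2}\Big/\sum_{j=0}^k\binom nj
$$

*members.*

*(ii) The multi-tree method [12, Algorithm 1] generates exactly $\binom n{(n+1)/2}$ distinct cuts. No smaller family of valid linear cuts closes the gap.*

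*Proof* Assumption 1 follows from Lemmas 1 and 2. Let $H=\{x:t(x)=1\}$, so that $|H|=\binom n{(n+1)/2}$. Points of $\mathcal M$ with $x\notin H$ have objective value at least $3n$. For $x\in H$, the point $z(x,\eta)$ has value $-\eta$. This gives the two stated values.

For (i), put $\eta=2k+2$. Every $z(x,\eta)$ with $x\in H$ must be cut off. Suppose that one valid cut removes these points for $x,x'\in H$ at Hamming distance $2\ell\ge\eta$. The componentwise maximum and minimum satisfy

$$
t(x\vee x')=1+2\ell,\qquad t(x\wedge x')=1-2\ell .
$$

We extend $z$ affinely and put $\bar x=(x+x')/2$. Then $z(\bar x,2\ell)$ is the midpoint of the points of $\Omega$ over $x\vee x'$ and $x\wedge x'$. Likewise, $z(\bar x,1)$ is the midpoint of those over $x$ and $x'$. As $1\le\eta\le2\ell$, we obtain $z(\bar x,\eta)\in\operatorname{conv}\Omega$. But this is the midpoint of two points that violate the cut, a contradiction. The decisions handled by one cut therefore have diameter at most $2k$, and Kleitman's theorem gives (i).

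For (ii), every master solution has $x\in H$, and the resulting cut depends only on $x$. Thus at most $|H|$ distinct cuts are generated. The method terminates with master value $-1$ by [12, Theorem 1], so (i) with $k=0$ gives equality. □

Note that $|H|\ge2^n/\sqrt{2n+2}$. Moreover, fix $0<\delta<1$ and let $n$ be large. Part (i) and Hoeffding's inequality show that raising the master value above $-(1-\delta)n$ takes at least $e^{\delta^2n/2}/(n+1)$ cuts.

## 4 A lower bound for cuts with polynomial coefficients

Further products remove the difficulty in (4). The constraints $t\lambda^+\ge0$, $t\lambda^-\le0$, and $\lambda^+-\lambda^-=t$ are valid, have degree 1, and imply $y_0=|t|$. We now construct instances that resist cuts of degree $d$.

The main tool comes from multiparty communication complexity [1], where it has been applied to threshold functions of polynomials [8,16] and to sums over independent blocks [19]. The decomposition in Lemma 3 is due to Smolensky [18]. Our use of Jensen's formula follows a familiar pattern for Littlewood-type problems [3].

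### 4.1 Blocks and boxes

Fix $d\ge1$ and a positive multiple $r$ of 6, and put

$$
K=2d+3,\qquad n=2rK,\qquad \varepsilon=\exp(-r\,16^{-K}/6).
$$

Let $L$ and $R$ be disjoint sets of size $r$. The linking variables form an array $x_{il}$ with $i\in L\cup R$ and $1\le l\le K$. We call its rows *blocks*. For each block, put

$$
h_i=2\sum_l x_{il}-K,\qquad h_i^+=\max\{h_i,0\},\qquad \sigma_i=\mathbb 1[h_i>0].
$$

Let $m$ be a most frequent value of $\sum_i h_i^+$ on $\{0,1\}^n$, and put $\tau=\sum_i h_i^+-m$. The sum takes values in $\{0,\dots,n\}$, so $\{\tau=0\}$ has density at least $1/(n+1)$. The value $n$ is attained only once, so $m<n$.

Suppose that the coordinates of a cube are partitioned into $k$ parts. Two points $x^0,x^1$ span a *box*. Its corner $x^\omega$, for $\omega\in\{0,1\}^k$, agrees with $x^{\omega_l}$ on part $l$. A polynomial in $x$ restricts to a polynomial in $\omega$ of no larger degree. A block is *full* in the box if $x^0$ and $x^1$ differ in all its $K$ bits. A *column box* is a box whose parts are the columns of the array.

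Let $f$ be a complex function on the cube. Let $\varphi_l$ be bounded by 1 in absolute value and independent of part $l$. Applying the Cauchy–Schwarz inequality once per part gives the standard estimate [1,19]

$$
\Big|\mathbb E_x\, f(x)\prod_{l=1}^k\varphi_l(x)\Big|^{2^k}\le\mathbb E_{x^0,x^1}\prod_{|\omega|\text{ even}}f(x^\omega)\prod_{|\omega|\text{ odd}}\overline{f(x^\omega)}, \tag{5}
$$

where the points are uniform and independent. The right-hand side is real and nonnegative. In particular, a set of density $\delta$ contains all corners of a random box with probability at least $\delta^{2^k}$.

Let $\mathcal P$ be the space of functions of degree at most $d+1$ on $\{0,1\}^K$. Its dimension is $2^{K-1}$. We call $f$ *nondegenerate* if every function on $\{0,1\}^K$ has a unique representation $q+fp$ with $p,q\in\mathcal P$. This property is preserved under adding constants and complementing variables.

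**Lemma 3** *As functions of their block, $\sigma_i$ and $h_i^+$ are nondegenerate.*

*Proof* The sets $\{h_i<0\}$ and $\{h_i>0\}$ are Hamming balls of radius $d+1$. A member of $\mathcal P$ that vanishes on such a ball is zero. If $q+fp=0$ for one of the two functions $f$, the first ball gives $q=0$, and the second then gives $p=0$. Counting dimensions finishes the proof. □

**Lemma 4** *There are weights $a_i\in[1,1+2^{-n})$ with $O(n)$ bits and the following property. Whenever $J\subseteq L$ contains a full block of a column box, the function $\omega\mapsto\sum_{i\in J}a_ih_i^+(x^\omega)$ is nondegenerate.*

*Proof* For a given set $J$ and box, nondegeneracy means that a determinant does not vanish. This determinant is a polynomial in $a$ of degree at most $2^{K-1}$. By Lemma 3, it is nonzero at the unit vector of a full block. Only the $n/2$ bits in $L$ matter, so there are at most $2^r2^n$ such polynomials. Their product is nonzero and has degree less than $2^{2n}$. It therefore does not vanish on the whole grid $a_i\in\{1+j2^{-3n}:0\le j<2^{2n}\}$. □

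We fix such weights and, for the rest of the section, put

$$
t(x)=\sum_i a_ih_i^+(x)-m+\tfrac12 .
$$

Then $\tau+\frac12\le t<\tau+1$. Hence $t>0$ if $\tau\ge0$, and $t<0$ otherwise.

### 4.2 The instances

Let $E$ be the edge set of the complete bipartite graph on $L\cup R$. The follower's variables are $y_0$, $u_e$ for $e\in E$, and $v_{ie}$ for $i\in e$. The lower level is

$$
\begin{aligned}
\min\quad&\tfrac12y_0^2\\
\text{s.t.}\quad&y_0\ge\sum_{e\in E}u_e-m+\tfrac12,\\
&u_e\ge\sum_{i\in S}v_{ie}&& (e\in E,\ S\subseteq e),\\
&\sum_{e\ni i}v_{ie}\ge a_ih_i(x)&&(i\in L\cup R).
\end{aligned}\tag{6}
$$

It has $O(n^2)$ variables and constraints. The upper level only requires that all follower variables lie in $[-2n,2n]$, and its objective is arbitrary for now. With multipliers $\lambda_0,\lambda_{eS},\lambda_i$, stationarity reads

$$
y_0=\lambda_0=\sum_{S\subseteq e}\lambda_{eS},\qquad \lambda_i=\sum_{S\subseteq e:\ i\in S}\lambda_{eS}\qquad(i\in e\in E).
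$$

Let $S_e=\{i\in e:\sigma_i=1\}$ and $t^+=\max\{t,0\}$. We now define $z(x,\eta)$ by

$$
v_{ie}=\frac{a_ih_i}{r},\qquad u_e=\sum_{i\in e}\sigma_iv_{ie},\qquad y_0=\lambda_0=\lambda_{eS_e}=\eta,\qquad\lambda_i=\sigma_i\eta,
$$

with all other multipliers equal to zero. At this point, $\sum_eu_e=t+m-\frac12$.

**Lemma 5** *The following statements hold for every $x$.*

*(i) The point $z(x,t^+)$ lies in $\Omega$, and the optimal multipliers are unique.*

*(ii) Let $e\ne e'$ be edges at $i$, and let $|\delta|$ be small. Adding $\delta(1,-1,\sigma_i,-\sigma_i)$ to the coordinates $(v_{ie},v_{ie'},u_e,u_{e'})$ of $z(x,t^+)$ gives a point of $\Omega$.*

*(iii) If $\tau(x)=0$ and $t<\eta\le1$, then $z(x,\eta)$ lies in $\mathcal M$ but is not bilevel feasible.*

*(iv) The lower level has a strictly complementary solution.*

*Proof* For $\eta\ge t^+$, the point $z(x,\eta)$ is primal-dual feasible with duality gap $\eta(\eta-t)$. It is therefore optimal exactly if $\eta=t^+$. As no $v_{ie}$ is zero, $S_e$ is the only set whose constraint is active on the edge $e$. Complementarity and stationarity then determine the multipliers. The upper-level bounds hold strictly, which proves (i).

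The change in (ii) preserves the signs of all $v_{ie}$, all active constraints, and $\sum_eu_e$. This proves (ii).

For (iii), it remains to check the big-$M$ bounds. We have $(C^\top\lambda)_{il}=-2a_i\lambda_i$. The optimal $\lambda_i$ is zero for $x=0$ and exceeds 1 for the all-ones vector, because $m<n$. Correct bounds thus admit every $\lambda_i\in[0,1]$.

For (iv), start from $z(x,t^+)$. If $t>0$, halve all negative $v_{ie}$. If $t<0$, slightly increase all $v_{ie}$ and then all $u_e$ until every slack is positive. □

Part (ii) is the purpose of the edge variables. It will force a cut that is tight for many leader decisions to use almost all $u_e$ only through their sum.

### 4.3 Two density estimates

In this subsection, $I\subseteq L$ has size $r/2$, and $Q$ is a subcube obtained by fixing all blocks outside $I$. Densities and boxes refer to $Q$.

**Lemma 6** *Let $f=p_0+\sum_{i\in I}\sigma_ip_i$, and let $\alpha$, $p_0$, and all $p_i$ be polynomials of degree at most $d+1$. Then the set $\{x\in Q:f(x)t(x)=\alpha(x)\ne0\}$ has density at most $3\varepsilon$.*

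*Proof* Split $I$ into three groups of size $r/6$, and split each group into its $K$ columns. Consider a box with these $3K$ parts whose corners all lie in the set. Suppose that every group contains a full block. By Lemma 4, on this box we have

$$
t=t_1(\omega^1)+t_2(\omega^2)+t_3(\omega^3),\qquad\omega^j\in\{0,1\}^K,
$$

with nondegenerate $t_j$. Every function on the box then has a unique expansion

$$
\sum_{S\subseteq\{1,2,3\}}q_S\prod_{j\in S}t_j,\qquad q_S\in\mathcal P^{\otimes3}.
$$

If a member of $\mathcal P^{\otimes3}$ is multiplied by any function of $\omega^j$, its expansion involves only $S=\emptyset$ and $S=\{j\}$. Hence $f=q_0+\sum_jt_jq_j$ with $q_0,q_j\in\mathcal P^{\otimes3}$, and

$$
\alpha=ft=\sum_j(t_jq_0+t_j^2q_j)+\sum_{j<j'}t_jt_{j'}(q_j+q_{j'}).
$$

We have $\alpha\in\mathcal P^{\otimes3}$, and the first sum has no component with $|S|=2$. Thus $q_j+q_{j'}=0$ for all three pairs, so $q_1=q_2=q_3=0$. The components with $|S|=1$ now give $q_0=0$. It follows that $\alpha=0$ on the box, a contradiction.

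So every box inside the set has a group without a full block. By (5), the density $\delta$ of the set satisfies $\delta^{2^{3K}}\le3(1-2^{-K})^{r/6}$, which gives the claim. □

**Lemma 7** *Let $Y\subseteq Q$ be defined by any number of polynomial equations of degree at most $d+1$ and by one inequality $\beta(x)>0$ of degree at most $d$. If $\tau\ge0$ on $Y$, then $Y\cap\{\tau=0\}$ has density at most $2^Kn^{2d}\varepsilon$.*

*Proof* We first bound the range of $\beta$. Its multilinear form has $N\le n^d$ coefficients. Consider the linear system in these coefficients that requires a value of at least 1 where $\beta$ is positive and at most 0 elsewhere on $Q$. It is feasible, has 0/1 data, and has full column rank. By Cramer's rule, the entries of a vertex solution are at most $N!$ in absolute value. Replacing $\beta$ by this solution leaves $Y$ unchanged and gives $1\le\beta\le2^{N^2}$ on $Y$.

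Put $k=d+2$. This range is covered by $2^kN^2$ intervals of the form $[\theta,(1+2^{-k})\theta]$. Let $W$ be the set of points of $Y\cap\{\tau=0\}$ for which $\beta$ lies in one given interval, and let $\delta$ be its density. It suffices to show $\delta\le\varepsilon$.

We use boxes with $k$ parts: each of the first $k-1$ columns is a part, and the remaining columns form the last part. By (5) and averaging, there is a point $x^1$ such that

$$
V=\{x^0:x^\omega\in W\text{ for all }\omega\ne0\}
$$

meets $W$ in a set of density at least $\delta^{2^k}$. Every polynomial $p$ of degree less than $k$ satisfies $\sum_\omega(-1)^{|\omega|}p(x^\omega)=0$. Hence each $x^0\in V$ satisfies the equations defining $Y$, and

$$
\beta(x^0)\ge\theta\left(2^{k-1}-(2^{k-1}-1)(1+2^{-k})\right)>0 .
$$

Thus $V\subseteq Y$, and $\tau\ge0$ on $V$. Consequently,

$$
F(\zeta)=\mathbb E_x\left[\mathbb 1_V(x)\,\zeta^{\tau(x)}\right]
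$$

is a polynomial with $F(0)\ge\delta^{2^k}$.

Each condition in the definition of $V$ ignores at least one part of $x^0$. We may therefore apply (5) with $\prod_l\varphi_l=\mathbb 1_V$. Since the blocks are independent, we obtain for $|\zeta|=1$

$$
|F(\zeta)|^{2^k}\le\psi(\zeta)^{r/2},\qquad \psi(\zeta)=\mathbb E\,\zeta^{\Delta},\qquad\Delta=\sum_\omega(-1)^{|\omega|}h_i^+(x^\omega).
$$

Here the expectation is over a random box in a single block, and $\psi$ is real and nonnegative.

By Lemma 3, the symmetric function $h_i^+$ has degree at least $k$. Its mixed difference in the first $k$ variables is thus nonzero somewhere. So $\Delta$ takes some integer value $\nu\ne0$ with probability at least $4^{-K}$, and

$$
\psi(\zeta)\le1-4^{-K}(1-\operatorname{Re}\zeta^\nu).
$$

By Jensen's formula, $\log|F(0)|$ is at most the mean of $\log|F|$ on the unit circle. The mean of $\operatorname{Re}\zeta^\nu$ is zero, so

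$$
2^k\log\delta\le-\frac r2\,2^{-k}4^{-K}.
$$

As $k\le K$, this gives $\delta\le\varepsilon$. □

### 4.4 Counting the cuts

Let $g\ge0$ be a valid cut of degree $d$, and write $g(z(x,\eta))=A(x)+\eta B(x)$. We say that the cut *settles* $x$ if

$$
\tau(x)=0,\qquad A(x)+t(x)B(x)=0,\qquad B(x)<0 .
$$

**Lemma 8** *The set $T$ of decisions settled by one valid cut of degree $d$ has density at most*

$$
(4+2^Kn^{2d})\exp(-r\,64^{-K}/24).
$$

*Proof* Let $\beta_e(x)$ and $\gamma_{ie}(x)$ be the coefficients of $u_e$ and $v_{ie}$ in $g$. For $x\in T$, the cut is tight at $z(x,t)$. By Lemma 5(ii), applied with both signs of $\delta$,

$$
\sigma_i(\beta_e-\beta_{e'})+\gamma_{ie}-\gamma_{ie'}=0\quad\text{on }T \tag{7}
$$

for all edges $e,e'$ at $i$. We call $i$ *regular* at $x$ if $\beta_e(x)$ is the same for all $e\ni i$. Suppose that a column box lies in $T$ and that block $i$ is full. Then (7) and Lemma 3 show that $i$ is regular at $x^0$.

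Put $\kappa=16^{-K}/24$. Let $T_0$ be the set of points of $T$ with more than $\kappa r$ irregular blocks, and let $\delta_0$ be its density. Given $x^0\in T_0$, the probability that none of its irregular blocks is full is at most $(1-2^{-K})^{\kappa r}$. By (5),

$$
\delta_0\le\exp(-\kappa r\,4^{-K}). \tag{8}
$$

For $I\subseteq L$ of size $r/2$, let $Z_I$ be the set of all $x$ at which the $\beta_e$ agree on all edges that meet $I$. A point $x\in T\setminus T_0$ has a regular block in $R$, which is adjacent to all of $L$. Hence $x\in Z_I$ whenever all blocks of $I$ are regular at $x$. For a uniformly random $I$, this has probability at least $(1-2\kappa)^{r/2}\ge e^{-2\kappa r}$. Thus some $I$ satisfies

$$
|T\setminus T_0|\le e^{2\kappa r}\,|T\cap Z_I|. \tag{9}
$$

We fix this $I$ and an arbitrary subcube $Q$ as in Sect. 4.3. Let $\beta=\beta_e$ for one edge that meets $I$. At $z(x,\eta)$, every $v_{ie}$ is affine in $x$. On $Q$, the $u_e$ of edges that miss $I$ are constant, and the other $u_e$ sum to $t$ plus a constant. Therefore

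$$
A=\alpha+\beta t\quad\text{on }Z_I\cap Q
$$

for a polynomial $\alpha$ of degree at most $d+1$. Since all blocks of $R$ are fixed, each $S_e$ depends on at most one $\sigma_i$ with $i\in I$. So $f=-(\beta+B)$ has the form required in Lemma 6, and $ft=\alpha$ holds on $T\cap Z_I\cap Q$.

By Lemma 6, the points of this set with $\alpha\ne0$ have density at most $3\varepsilon$ in $Q$. At the remaining points, $t>0$ gives $\beta=-B>0$, so they lie in

$$
Y=\{x\in Z_I\cap Q:\alpha(x)=0,\ \beta(x)>0\}.
$$

We claim that $\tau\ge0$ on $Y$. Otherwise, some $x\in Y$ has $t<0$. Then $z(x,0)\in\Omega$ and $g(z(x,0))=\beta t<0$, which contradicts validity. Lemma 7 now applies, and $T\cap Z_I$ has density at most $(3+2^Kn^{2d})\varepsilon$ in every $Q$. Together with (8) and (9), this proves the lemma. □

**Theorem 2** *Let $d\ge1$, $K=2d+3$, and let $n$ be a positive multiple of $12K$. The bilevel problem with lower level (6) has $n$ binary linking variables, has encoding length polynomial in $n$, and satisfies Assumption 1 of [12]. Every exact family of valid cuts of degree $d$ has at least*

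$$
n^{-2K}\exp\left(\frac{n}{48K\,64^K}\right)
$$

*members. This is $2^{\Omega(n)}$ for fixed $d$, and $2^{n^{\Omega(1)}}$ for $d\le(\log_2n)/13$.*

*Proof* Assumption 1 follows from Lemmas 1 and 5(iv). Consider a finite exact family and a decision $x$ with $\tau(x)=0$. By Lemma 5(iii), every $z(x,\eta)$ with $t<\eta\le1$ violates a cut. Some cut is therefore violated for values of $\eta$ arbitrarily close to $t$. It is affine in $\eta$ and holds at $\eta=t$, so it settles $x$.

The set $\{\tau=0\}$ has density at least $1/(n+1)$. The bound now follows from Lemma 8, from $r=n/(2K)$, and from $(n+1)(4+2^Kn^{2d})\le n^{2K}$. For the last claim, note that $64^K\le2^{18}n^{12/13}$ in the stated range. □

**Remark 1** If the objective of (6) is replaced by $y_0$ and the constraint $y_0\ge0$ is added, the follower's solutions do not change. The lower level is then linear, and one linear cut is exact. The whole increase is thus caused by squaring the objective, which changes the multipliers.

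**Remark 2** The bound also applies to closing the gap of one fixed instance. Add a continuous leader variable $\rho\in[0,2n]$ with $\rho\ge\sum_eu_e-m+\frac12$, and minimize $\rho-y_0$. The optimal value is 0, while the points of Lemma 5(iii) with $\rho=t$ have negative value. The proof above therefore applies to all cuts of degree $d$ that, like those of [12], do not involve $\rho$.

**Remark 3** Suppose that $M$ inequalities may contain $q$ further continuous variables with constant coefficients, and that every point of $\Omega$ extends to a solution. An extreme ray of the projection cone is determined by its support, which has size at most $q+1$. Eliminating the new variables thus leaves at most $M^{q+1}$ valid cuts. In Theorem 1(ii), and in Theorem 2 for fixed $d$, polynomial size hence requires $q=\Omega(n/\log n)$.

**Remark 4** In both examples, $\Omega$ is compact. Consider a cut that is valid only after some linking variables are fixed. It becomes globally valid when a large multiple of the Hamming distance to the fixed values is added. Theorem 1 and Remark 2 therefore also bound the total number of cuts in a single-tree method that branches on variables and uses local cuts.

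## 5 Conclusion

In the variables of the master problem of [12], one cut per leader decision is optimal in the worst case up to a factor $O(\sqrt n)$, whichever valid linear inequalities are used. For exact formulations, products with a bounded number of linking variables do not lead to a subexponential count either. A compact formulation must therefore keep a nonlinear constraint or use other auxiliary variables, such as the binary variables of the KKT approach [7].

The two theorems differ in scope. Theorem 1 has small integer data and unique follower solutions, and it tolerates a large optimality gap. Theorem 2 is asymptotic and concerns exactness only. It uses non-explicit weights with $O(n)$ bits and relies on non-unique follower solutions. We leave open whether it extends to positive definite Hessians, to a fixed optimality tolerance, or to degrees beyond $O(\log n)$.

## References

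1. Babai, L., Nisan, N., Szegedy, M.: Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. J. Comput. Syst. Sci. **45**, 204–232 (1992)
2. Ben-Tal, A., Nemirovski, A.: On polyhedral approximations of the second-order cone. Math. Oper. Res. **26**, 193–205 (2001)
3. Borwein, P., Erdélyi, T.: Littlewood-type problems on subarcs of the unit circle. Indiana Univ. Math. J. **46**, 1323–1346 (1997)
4. Dempe, S.: Foundations of Bilevel Programming. Springer (2002)
5. Fischetti, M., Ljubić, I., Monaci, M., Sinnl, M.: On the use of intersection cuts for bilevel optimization. Math. Program. **172**, 77–103 (2018)
6. Fletcher, R., Leyffer, S.: Solving mixed integer nonlinear programs by outer approximation. Math. Program. **66**, 327–349 (1994)
7. Fortuny-Amat, J., McCarl, B.: A representation and economic interpretation of a two-level programming problem. J. Oper. Res. Soc. **32**, 783–792 (1981)
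8. Håstad, J., Goldmann, M.: On the power of small-depth threshold circuits. Comput. Complex. **1**, 113–129 (1991)
9. Hijazi, H., Bonami, P., Ouorou, A.: An outer-inner approximation for separable mixed-integer nonlinear programs. INFORMS J. Comput. **26**, 31–44 (2014)
10. Jeroslow, R.G.: On defining sets of vertices of the hypercube by linear inequalities. Discrete Math. **11**, 119–124 (1975)
11. Kaibel, V., Weltge, S.: Lower bounds on the sizes of integer programs without additional variables. Math. Program. **154**, 407–425 (2015)
12. Kleinert, T., Grimm, V., Schmidt, M.: Outer approximation for global optimization of mixed-integer quadratic bilevel problems. Math. Program. **188**, 461–521 (2021)
13. Kleinert, T., Labbé, M., Plein, F., Schmidt, M.: Closing the gap in linear bilevel optimization: a new valid primal-dual inequality. Optim. Lett. **15**, 1027–1040 (2021)
14. Kleitman, D.J.: On a combinatorial conjecture of Erdős. J. Comb. Theory **1**, 209–214 (1966)
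15. Lubin, M., Yamangil, E., Bent, R., Vielma, J.P.: Polyhedral approximation in mixed-integer convex optimization. Math. Program. **172**, 139–168 (2018)
16. Nisan, N.: The communication complexity of threshold gates. In: Combinatorics, Paul Erdős is Eighty, vol. 1, pp. 301–315 (1993)
17. Sherali, H.D., Adams, W.P.: A hierarchy of relaxations and convex hull characterizations for mixed-integer zero-one programming problems. Discrete Appl. Math. **52**, 83–106 (1994)
18. Smolensky, R.: On representations by low-degree polynomials. In: Proceedings of the 34th FOCS, pp. 130–138 (1993)
19. Viola, E., Wigderson, A.: Norms, XOR lemmas, and lower bounds for polynomials and protocols. Theory Comput. **4**, 137–168 (2008)
20. Zare, M.H., Borrero, J.S., Zeng, B., Prokopyev, O.A.: A note on linearized reformulations for a class of bilevel linear integer problems. Ann. Oper. Res. **272**, 99–117 (2019)
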